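# The Cost of an Unknown Design Density for Regression Derivatives When ∫v²/f Is Bounded

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The kernel estimator of Horng (2004) for the $d$-th derivative of a regression curve divides each response by the design density $f$. Its mean integrated square error is of order $n^{-2(p+1-d)/(2p+3)}$ when the $(p+1)$-th derivative is bounded in $L^2$ and $\int v^2/f$ is bounded, where $v^2(x)=E[Y^2\mid X=x]$. Under these conditions we find the minimax risk, up to constants, when $f$ is unknown. We assume that $v^2$ is bounded and that $f$ lies in a sufficiently large Hölder ball of order $\gamma\ge0$, but not that $f$ is bounded away from zero. If $f$ is merely bounded, the denominator $2p+3$ becomes $6p+7$ on the real line and $4p+5$ on an interval. The known-density rate is attainable if and only if $\gamma\ge 2p+2$, and the same threshold holds for normal errors with unequal variances. We also find the rate with any number of additional design points whose responses are missing. An estimator based on capped spacings attains the minimax rates.

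Key words: derivatives, unknown design density, heteroscedasticity, mean integrated square error, minimax lower bound, spacings.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs with law $P$, where $X_i$ has density $f$ on $\mathcal X=\mathbb R$ or $\mathcal X=[0,1]$. Write $m(x)=E[Y\mid X=x]$ and $v^2(x)=E[Y^2\mid X=x]$. Fix integers $p\ge1$ and $0\le d\le p$, and put $s=p+1$. Horng (2004) removed the boundary bias of the estimator of Mack and Müller (1989) by estimating $m^{(d)}$ with

$$\tilde m^{(d)}(x)=\frac1n\sum_{i=1}^nG_h(x,X_i)\frac{Y_i}{f(X_i)},\qquad G_h(x,u)=\frac{d!}{h^{d+1}}\big[A_x^{-1}\mathbf z\big]_d\,K(z). \tag{1.1}$$

Here $z=(u-x)/h$, $\mathbf z=(1,z,\dots,z^p)'$ has coordinates numbered from $0$, and $A_x=h^{-1}\int_{\mathcal X}\mathbf z\mathbf z'K(z)\,du$. We take $K$ to be the Epanechnikov kernel.

The mean integrated square error (MISE) in Horng's Theorem 2.2 involves the distribution through two numbers,

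$$\int (m^{(s)})^2\qquad\text{and}\qquad\int v^2/f. \tag{1.2}$$

That theorem is stated on the real line, where $\int1/f=\infty$. It therefore concerns a density that approaches zero and excludes a constant positive error variance. The case of unknown $f$ is left for future work. We ask how much of the result survives in that case.

Earlier work suggests that nothing is lost. For a regular design bounded away from zero, local polynomial fitting attains the optimal rate of Stone (1982) without using $f$; see also Ruppert and Wand (1994). Under regularity conditions, even the sharp constant for heteroscedastic regression is attained without knowing the design (Efromovich and Pinsker, 1996). Densities with zeros were studied by Gaïffas (2005), Chesneau (2007), and Antoniadis, Pensky and Sapatinas (2014). The last two papers are the closest to our setting and include the case of integrable $1/f$, but they treat $f$ as known.

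Knowledge of the design does help in some other problems. Robins and Ritov (1997) showed that known inverse-probability weights can be indispensable. Singh, Nowak and Zhu (2008) and Azizyan, Singh and Wasserman (2013) obtained gains from unlabelled data by tying the smoothness of $m$ to the geometry of the design. Here the smoothness of $m$ is the ordinary one, and the only link to the design is the second integral in (1.2).

We show that a power of $n$ is lost unless $f$ is twice as smooth as $m$, and we determine the power. We allow further independent design points $X_{n+1},\dots,X_N$ without responses, so that $N=n$ is the usual problem. Choose $\delta>0$. Let $X_i^+$ be the smallest element of $\{X_1,\dots,X_N\}\cup\delta\mathbb Z$ that exceeds $X_i$, and put $J_i=[X_i,X_i^+)$. The proposed estimator is

$$\hat m^{(d)}(x)=\frac Nn\sum_{i=1}^nY_i\int_{J_i}G_h(x,u)\,du. \tag{1.3}$$

Integrating a kernel over spacings is due to Gasser and Müller (1979, 1984), and $N/n$ is the usual sampling weight. The cap $|J_i|\le\delta$ acts as a second smoothing parameter.

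The lower bound hides accurate observations among inaccurate ones that come from very narrow peaks of $f$. Hiding accurate observations is familiar from the estimation of a common mean with unknown variances (Chierichetti et al., 2014; Liang and Yuan, 2020). We also use Assouad's method (Tsybakov, 2009) and moment matching for Poisson mixtures (Wu and Yang, 2016). Aronow and Lopatto (2026) apply moment matching to random design densities in variance estimation. Our peaks have heights on three scales, which avoids any logarithmic loss.

Section 2 states the results, Section 3 proves them, and Section 4 concludes.

## 2. Asymptotic results

Let $\|f\|_{C^0}=\sup|f|$. For $\gamma>0$, let $l$ be the largest integer strictly below $\gamma$, and let $\|f\|_{C^\gamma}$ be $\sum_{j\le l}\sup|f^{(j)}|$ plus the Hölder constant of $f^{(l)}$ with exponent $\gamma-l$. The class $\mathcal P$ consists of all laws satisfying the following assumptions.

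**(A1)** $m^{(p)}$ is locally absolutely continuous and $\int_{\mathcal X}(m^{(s)})^2\le L$.

**(A2)** $f>0$ almost everywhere on $\mathcal X$, $v^2\le1$, and $\int_{\mathcal X}v^2/f\le V$.

**(A3)** $\|f\|_{C^\gamma}\le\Lambda$.

The constants $L,V>0$ are arbitrary. Throughout, $\Lambda>2\|f_*\|_{C^\gamma}$, where $f_*$ is a fixed $C^\infty$ density supported in $[1/2,1]$. This prevents (A3) from forcing a positive lower bound on $f$.

The MISE of an estimator $\hat g$ is $E\|\hat g-m^{(d)}\|^2$, with the norm of $L^2(\mathcal X)$. Let $R_{n,N}$ be the infimum, over all estimators based on the data, of the largest MISE on $\mathcal P$. Let $R_n^0$ be the same quantity when the estimator may also use $f$. Randomized estimators are allowed.

The positive constants $c,C$, and those implicit in $\asymp$, depend only on $p,\gamma,L,V,\Lambda$. In (1.1) and (1.3) we take $1/h\ge2$ and $h/\delta$ to be integers.

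We first record the rate for known $f$ as a benchmark.

**Theorem 2.1.** *For all large $n$, $R_n^0\asymp n^{-2(s-d)/(2s+1)}$. This rate is attained by (1.1) with $h\asymp n^{-1/(2s+1)}$.*

The next theorem bounds the risk of the proposed estimator.

**Theorem 2.2.** *Put $\tau=1/(N\delta)$. Under (A1)–(A3), the estimator (1.3) satisfies*

$$\mathrm{MISE}\le Ch^{-2d}\Big(h^{2s}+\tau+\frac{\Gamma}{nh}\Big),\qquad \Gamma=1+N^{-2\gamma/(\gamma+1)}\tau^{-2}. \tag{2.1}$$

*On $[0,1]$ the bound also holds with $\Gamma=1/\tau$.*

Our main result is that this bound, once optimized, cannot be improved by any estimator. Define

$$H=\begin{cases}N^{-\gamma/(\gamma+1)},&\mathcal X=\mathbb R,\\ \min\{N^{-\gamma/(\gamma+1)},\,n^{-s/(4s+1)}\},&\mathcal X=[0,1],\end{cases}\qquad h_*=\max\Big\{n^{-\frac1{2s+1}},\ (H^2/n)^{\frac1{6s+1}}\Big\}. \tag{2.2}$$

**Theorem 2.3.** *For all large $n$, uniformly in $N\ge n$,*

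$$R_{n,N}\asymp h_*^{2(s-d)}. \tag{2.3}$$

*The rate is attained by (1.3) with $h\asymp h_*$ and $\delta\asymp1/(Nh_*^{2s})$. The lower bound remains true if $|Y|\le1$ is required.*

Comparing the terms in (2.2) gives two corollaries.

**Corollary 1.** *We have $R_{n,n}\asymp n^{-2(s-d)\kappa}$, with $\kappa$ as follows.*

| Smoothness of $f$ | $\mathcal X=\mathbb R$ | $\mathcal X=[0,1]$ |
|---|---|---|
| $0\le\gamma\le \frac{s}{3s+1}$ | $\frac{3\gamma+1}{(\gamma+1)(6s+1)}$ | $\frac1{4s+1}$ |
| $\frac{s}{3s+1}\le\gamma\le2s$ | $\frac{3\gamma+1}{(\gamma+1)(6s+1)}$ | $\frac{3\gamma+1}{(\gamma+1)(6s+1)}$ |
| $\gamma\ge2s$ | $\frac1{2s+1}$ | $\frac1{2s+1}$ |

*In particular, $R_{n,n}\asymp R_n^0$ if and only if $\gamma\ge2p+2$.*

**Corollary 2.** *Let $N=N_n\ge n$. If $\gamma>0$, then $R_{n,N}\asymp R_n^0$ if and only if $N$ is at least of order $n^{2s(\gamma+1)/((2s+1)\gamma)}$. If $\gamma=0$, no choice of $N$ changes the rate.*

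**Remark 1.** Take $p=d=1$. The rate for known $f$ is $n^{-2/5}$. For unknown bounded $f$ it is $n^{-2/13}$ on the line and $n^{-2/9}$ on the interval. It is $n^{-14/39}$ for $\gamma=2$ and returns to $n^{-2/5}$ at $\gamma=4$.

Horng's expansions concern one fixed distribution. The loss occurs in that sense as well.

**Theorem 2.4.** *Let $N=n$ and $\gamma<2s$. For every sequence of estimators and every positive sequence $\beta_n\to0$, there is a single $P\in\mathcal P$, with $|Y|\le1$, such that*

$$\limsup_{n\to\infty}\ \frac{\mathrm{MISE}}{\beta_nh_*^{2(s-d)}}=\infty .$$

*On the line, $P$ can be chosen so that $f$ is positive and $s$ times continuously differentiable, $m$ is infinitely differentiable, and $v^2$ is continuous.*

The threshold $2s$ is also unchanged for normal errors. Let $\mathcal P_G$ consist of those $P\in\mathcal P$ under which $Y$ given $X=x$ is normal, with a positive variance that may depend on $x$.

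**Theorem 2.5.** *Let $N=n$ and $\gamma<2s$. There is $\zeta>0$, depending only on $p$ and $\gamma$, such that for large $n$ every estimator satisfies*

$$\sup_{P\in\mathcal P_G}\mathrm{MISE}\ge c\,n^{-2(s-d)\left(\frac1{2s+1}-\zeta\right)}.$$

*Hence the rate $n^{-2(s-d)/(2s+1)}$ is attainable on $\mathcal P_G$ without knowledge of $f$ if and only if $\gamma\ge2s$.*

**Remark 2.** The loss requires both a low design density and unequal variances. Suppose that $f\ge f_{\min}>0$ on $[0,1]$, or that $N=n$ and the error variance is constant. Then (2.1) holds with $\Gamma$ replaced by a constant, which depends on $f_{\min}$ in the first case. This is shown at the end of the proof of Theorem 2.2.

## 3. Proofs

We begin with five auxiliary lemmas. The first three serve the upper bounds. In them, $I$ runs over the cells $[jh,(j+1)h)$ of $\mathcal X$, and $\mathcal Gg(x)=\int_{\mathcal X}G_h(x,u)g(u)\,du$.

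**Lemma 3.1.** *We have $\|G_h(\cdot,u)\|^2\le Ch^{-2d-1}$ and*

$$\|\mathcal Gg\|^2\le Ch^{-2d-1}\sum_I\Big(\int_I|g|\Big)^2. \tag{3.1}$$

*Under (A1), $\|\mathcal Gm-m^{(d)}\|^2\le Ch^{2(s-d)}$.*

*Proof.* At least one half of the window $[x-h,x+h]$ lies in $\mathcal X$, so the smallest eigenvalue of $A_x$ is at least $c$. Thus $|G_h(x,u)|\le Ch^{-d-1}1\{|u-x|\le h\}$. This gives the first two bounds, because a window meets at most three cells.

By the definition of $A_x$, $\mathcal Gq=q^{(d)}$ for polynomials $q$ of degree at most $p$. On the window, $m$ differs from its Taylor polynomial at $x$ by at most $h^{s-1/2}\{\int_{|u-x|\le h}(m^{(s)})^2\}^{1/2}$. Multiply by $Ch^{-d}$, square, and integrate over $x$. ∎

**Lemma 3.2.** *If $q$ is a polynomial of degree at most $p$ and $J$ runs over finitely many disjoint bounded intervals, then*

$$\sum_J|J|\int_J|q'|\le CA,\qquad\text{where } A^2=\sum_J\Big(\int_J|q|\Big)^2 .$$

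*Proof.* Assume that $q$ is not constant and $A>0$. By scaling and equivalence of norms, every bounded interval $D$ satisfies

$$|D|\sup_D|q'|\le C\sup_D|q|,\qquad |D|\sup_D|q|\le C\int_D|q|. \tag{3.2}$$

The set $\{q^2\le A|q'|\}=\{q^4-A^2q'^2\le0\}$ is a union of at most $4p$ compact intervals $D$. There are three kinds of $J$.

At most $8p$ of them contain an endpoint of some $D$. Each contributes at most $CA$, by (3.2).

An interval $J$ that meets no $D$ contributes at most $A^{-1}|J|\int_Jq^2\le CA^{-1}(\int_J|q|)^2$. These terms sum to at most $CA$.

Every other $J$ lies in some $D$. There $\sup_Dq^2\le A\sup_D|q'|\le CA\sup_D|q|/|D|$, so $|D|\sup_D|q|\le CA$. The intervals inside $D$ therefore contribute at most $|D|^2\sup_D|q'|\le CA$ in total. ∎

**Lemma 3.3.** *Let $F$ be the law of $X$, and let $U=\mathcal X\setminus\bigcup_{i\le N}J_i$. For every point $u$ and every cell $I$,*

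$$E\sum_{i\le N}F(J_i)1\{u\in J_i\}\le\frac2N,\qquad E\,F(U\cap I)\le\frac h{N\delta},\qquad E[F(J_1)^2\mid X_1]\le\frac2{N^2}. \tag{3.3}$$

*Under (A3),*

$$f(x)^2\,E\big[|J_1|^2\mid X_1=x\big]\le C\big(N^{-2}+N^{-2\gamma/(\gamma+1)}\delta^2\big). \tag{3.4}$$

*Proof.* Take $k$ independent design points and a fixed point $u$. Consider the $F$-mass between $u$ and the nearest design point on a given side, or the end of $\mathcal X$ if there is none. It exceeds $y\in[0,1]$ with probability at most $(1-y)^k$. Its mean is thus at most $1/(k+1)$, and its second moment is at most $2/(k+1)^2$.

The three bounds in (3.3) follow by applying this on both sides of $u$, to the right of each of the $h/\delta$ grid points in $I$, and to the right of $X_1$ with $k=N-1$.

For $\gamma=0$, (3.4) follows from $|J_1|\le\delta$. For $\gamma>0$, apply the second inequality of (3.2) to the Taylor polynomial of $f$ at $x$. This gives

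$$f(x)\le C\{F([x,x+y])/y+y^\gamma\}\qquad\text{whenever }[x,x+y]\subset\mathcal X .$$

Take $y=\min(|J_1|,w)$ with $w=N^{-1/(\gamma+1)}$. Then

$$f(x)|J_1|\le C\{F(J_1)(1+\delta/w)+w^\gamma\delta\}.$$

Now use (3.3) and $1/(Nw)=w^\gamma=N^{-\gamma/(\gamma+1)}$. ∎

All the lower bounds use the following scheme, in which $1/h$ need not be an integer. Fix a $C^\infty$ function $g$ with support $[1/3,2/3]$ and $0\le g\le1/4$. A *block* is an interval $\mathcal S\subset\mathcal X\cap(-\infty,1/2]$ of length $T\ge h$. It contains $M=\lfloor T/h\rfloor$ adjacent intervals $[x_l,x_l+h]$. On $\mathcal S$ put

$$m=a\sum_{l=1}^M\theta_lg_l,\qquad g_l(x)=g\big((x-x_l)/h\big), \tag{3.5}$$

where the $\theta_l$ are independent uniform signs. Then $\int_{\mathcal S}(m^{(s)})^2\le CTa^2h^{-2s}$. We use one block, or a sequence of adjacent blocks, and set $m=0$ elsewhere.

The support $Z$ of $m$ does not depend on the signs. Choose a $C^\infty$ density $f_0$ with zero set $Z$ and $\|f_0\|_{C^\gamma}\le\Lambda/2$. To obtain one, add to $f_*$ smooth bumps covering $\mathcal X\setminus Z$, with small and rapidly decreasing coefficients, and normalize.

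Let $\mu$ be a finite measure on $\mathcal X\times\mathbb R$, depending on the signs and possibly on further random variables. Suppose that its $x$-marginal has a density $f_1$ that is positive almost everywhere on $Z$. Suppose also that its conditional mean is $m$ and its conditional second moment is $v_1^2\le1$. Write $|\mu|$ for its mass. Let $\mu_0$ be the law under which $X$ has density $f_0$ and $Y=0$. Define

$$P=\frac{\mu_0+\mu}{1+|\mu|},\qquad \mathcal V=\int_{f_1>0}\frac{v_1^2}{f_1}.$$

Since $f_0m=0$, the regression curve of $P$ is $m$. Also $v^2\le1$ and $\int v^2/f\le(1+|\mu|)\mathcal V$. Our constructions have a parameter $b$, on which $c$ and $C$ do not depend, and they satisfy

$$\int(m^{(s)})^2\le Cb,\qquad\|f_1\|_{C^\gamma}\le Cb,\qquad E|\mu|+E\mathcal V\le Cb. \tag{3.6}$$

For small $b$, Markov's inequality then gives $P\in\mathcal P$ with probability at least $15/16$.

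The *Poisson data* are two processes, independent given $\mu$: pairs $(X,Y)$ with intensity $2n\mu$, and design points with intensity $2Nf_1$. Call a block *hidden* if changing any one of its signs, with its other signs fixed, changes the law of the Poisson data by at most $1/2$ in total variation. All further random variables are integrated out in this law.

We bound total variation by the Hellinger distance, whose square $\int(\sqrt{dQ}-\sqrt{dQ'})^2$ is subadditive over products (Tsybakov, 2009, Section 2.4).

**Lemma 3.4.** *Suppose that a block is hidden and $n\ge32$. For every estimator there is $\Delta=\Delta(P)\in[0,1]$ with $E\Delta\ge1/8$ such that its MISE under $P$ is at least $cTa^2h^{-2d}\Delta$. In particular, if (3.6) holds with $b$ small, some realization $P\in\mathcal P$ has MISE at least $cTa^2h^{-2d}$.*

*Proof.* Let $\hat\theta_l$ be the sign for which $a\hat\theta_lg_l^{(d)}$ is closest to the estimate in $L^2[x_l,x_l+h]$. If $\hat\theta_l\ne\theta_l$, the squared error on that interval is at least $a^2h^{1-2d}\int(g^{(d)})^2$. So the bound on the MISE holds with $\Delta$ equal to the average over $l$ of the probability, under $P$, that $\hat\theta_l\ne\theta_l$.

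Add to the Poisson data the corresponding processes for $\mu_0$, which can be simulated. Given $P$, we then have Poisson numbers of independent pairs and design points from $P$, with means at least $2n$ and $2N$. By Chebyshev's inequality, a sample of the required size can be drawn from them except with probability $4/n$.

Every test of $\theta_l$ based on the Poisson data errs with probability at least $1/4$. Hence $E\Delta\ge1/4-4/n\ge1/8$. Finally, $E[\Delta1\{P\in\mathcal P\}]\ge1/16$ under (3.6). ∎

Fix an integer $r\ge\max(\gamma,s)+2$, and let $\psi$ be the density of a sum of $r$ independent uniform variables on $[0,1]$. This B-spline belongs to $C^{r-2}$, has support $[0,r]$, and satisfies $0\le\psi\le1$ and $\sum_{j\in\mathbb Z}\psi(\cdot-j)=1$. It is positive on $(0,r)$ and vanishes to order $r-1$ at the ends, so

$$\int_0^r\psi^{-1/r}<\infty. \tag{3.7}$$

The next lemma is the main step.

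**Lemma 3.5.** *Let $b>0$ be sufficiently small. Put $h=h_*$ and $\epsilon=(nh^{2s+1})^{-1/2}$. Put $T=bh^{-2s}$ on the line and $T=b$ on the interval, and define $a>0$ by $Ta^2=b^2h^{2s}$. There is $\epsilon_0(b)>0$ such that, if $\epsilon\le\epsilon_0(b)$, every block $\mathcal S$ of length $T$ carries a random measure $\mu$ on $\mathcal S\times[-1,1]$ for which (3.6) holds and $\mathcal S$ is hidden.*

*Proof.* **Step 1: scales.** Since $\epsilon<1$, (2.2) gives $nh^{6s+1}=H^2$, and hence $H\epsilon=h^{2s}$. Put

$$\nu=2(n+N),\qquad \lambda=\frac{2n}\nu,\qquad w=\frac1{\nu bH},\qquad B=\frac a\epsilon .$$

Then

$$(h/w)\,\lambda\epsilon^3=2nbHh\epsilon^3=2b. \tag{3.8}$$

In particular $6rw\le h$ when $\epsilon$ is small. Since $n\ge\epsilon^{-2}$ and $h\le n^{-1/(6s+1)}$, we also have $h\le T$ and $n\ge32$ for small $\epsilon$. On the line $B^2=bH^2\le1$. On the interval $h\le n^{-1/(4s+1)}$, so $B^2=bnh^{4s+1}\le1$.

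Let $\psi_j(x)=\psi(x/w-j)$. A *site* is an integer $j$ for which $\psi_j$ is supported in $\mathcal S$. It is *active* if this support meets the support of some $g_l$. An active site meets only one $g_l$, and each $g_l$ meets at most $h/w$ sites. On the support of an active site, the functions $\psi_j$ of all the sites sum to one.

**Step 2: the design.** Put $k=r+1$ and $t=\epsilon^{1/k}$, and assume $kt<1$. Define the heights

$$t_0=\epsilon,\qquad t_i=it\quad(1\le i\le k),\qquad t_{k+1}=1 .$$

For $1\le i\le k$, the Lagrange coefficients $c_i=\prod_{1\le j\le k,\,j\ne i}(\epsilon-t_j)/(t_i-t_j)$ are bounded by $C$, because $0<\epsilon/t<1$. They satisfy

$$\sum_{i=1}^kc_it_i^{\ell-1}=\epsilon^{\ell-1},\qquad \ell=1,\dots,k. \tag{3.9}$$

Set $\eta_0=1$ and $\eta_i=-\operatorname{sign}c_i$ for $1\le i\le k$. Define probabilities by

$$\pi_i=\pi_0|c_i|\frac{\epsilon}{t_i}e^{t_i-\epsilon}\quad(1\le i\le k),\qquad\pi_{k+1}=\pi_0\epsilon,$$

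where $\pi_0$ makes their sum one. Then $\pi_0\ge c$ and $\sum_i\pi_it_i\le C\epsilon$.

Independently of the signs and of each other, the sites receive type $i$ with probability $\pi_i$. A site $j$ of type $i$ contributes the density $bHt_i\psi_j$ to $f_1$.

**Step 3: the responses.** For $|y|\le A$, let $\mathrm R(A,y)$ be the law on $\{-A,A\}$ with mean $y$. An inactive site has response $0$. At an active site $j$, put $\chi(x)=\max\{\epsilon,\psi_j(x)/2\}\le1/2$. Its response at $x$ has the following law, where $m=m(x)$:

$$\begin{aligned}
&\text{type }0:&&\mathrm R(a,m),\\
&\text{type }i,\ 1\le i\le k:&&(1-\epsilon)\,\mathrm R(a,\eta_im)+\epsilon\,\mathrm R\big(B,\{1-(1-\epsilon)\eta_i\}m/\epsilon\big),\\
&\text{type }k+1:&&(1-\chi)\,\mathrm R(a,0)+\chi\,\mathrm R(B,m/\chi).
\end{aligned}$$

These laws exist because $|m|\le a/4=\epsilon B/4$, and each has mean $m$. Let $\mu$ be the sum of the measures contributed by the sites.

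Type $0$ gives accurate responses. The intermediate types cancel the signal in those responses and restore the correct mean by rare values $\pm B$. The tallest type produces enough values $\pm B$ to conceal that correction.

**Step 4: verification of (3.6).** We have $\int(m^{(s)})^2\le Cb^2$ and $E|\mu|\le CTbH\epsilon=CTbh^{2s}\le Cb^2$. Since $\nu\le4N$ and $H^{1+\gamma}\le N^{-\gamma}$,

$$\|f_1\|_{C^\gamma}\le CbHw^{-\gamma}=C(bH)^{1+\gamma}\nu^\gamma\le Cb .$$

On the support of an active site $j$ of type $i$, we have $f_1\ge bH\max(\epsilon,t_i\psi_j)$. Let $v_{(i)}^2$ be the second moment of its response. After rescaling, its contribution to $\mathcal V$ is at most $wW_i/(bH)$, where

$$W_i=\int_0^r\frac{t_i\psi\,v_{(i)}^2}{\max(\epsilon,t_i\psi)^2}.$$

We claim that $\pi_iW_i\le Ca^2/\epsilon$ for every type.

* For $i=0$, $W_0=a^2/\epsilon$.
* For $1\le i\le k$, we have $v_{(i)}^2\le2a^2/\epsilon$ and $y/\max(\epsilon,y)^2\le\epsilon^{-1}(\epsilon/y)^{1/r}$. Since $(\epsilon/t)^{1/r}=t$, (3.7) gives $W_i\le Ca^2t/\epsilon^2$. Also $\pi_i\le C\epsilon/t$.
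* For $i=k+1$, we have $v_{(i)}^2\le2B^2\max(\epsilon,\psi)$. Thus $W_i\le2ra^2/\epsilon^2$, while $\pi_i\le\epsilon$.

There are at most $T/w$ sites, so $E\mathcal V\le CTa^2/(bH\epsilon)=Cb$.

**Step 5: the block is hidden.** Reveal which site produced each point, but not the type of the site. This can only increase the distance to be bounded. Given the signs, different sites now give independent data.

Fix a site $j$ that meets $g_l$, and write $\theta=\theta_l$. If its type is $i$, it produces a Poisson number of independent points with mean $\nu bHt_iw=t_i$. Each point has design density $\psi_j/w$ and carries a response with probability $\lambda$.

Let $Q$ be the law of one such point when the response law is $(1-\chi)\mathrm R(a,0)+\chi\mathrm R(B,0)$. This response law puts mass at least $1/4$ on each of $\pm a$, and at least $\psi_j/4$ on each of $\pm B$. Suppose that two response laws on these four atoms differ by at most $y$ at each atom, for all $x$. Then the $Q$-densities $\rho,\rho'$ of the corresponding points satisfy

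$$\|\rho-\rho'\|_Q^2\le\lambda y^2\int_0^r\psi\,(8+8/\psi)\le C\lambda y^2. \tag{3.10}$$

Here $\|\cdot\|_Q$ is the $L^2$ norm for $Q$ or one of its powers. In particular, all such densities have norm at most $C$. Telescoping therefore gives

$$\|\rho^{\otimes\ell}-\rho'^{\otimes\ell}\|_Q\le C^\ell\sqrt\lambda\,y. \tag{3.11}$$

Let $\rho_i^\theta$ be the density for type $i$, and let $\varrho_\pm$ be the density for the response law $\mathrm R(a,\pm ag_l)$. For $i\le k$, (3.11) applies to $\rho_i^\theta$ and $\varrho_{\eta_i\theta}$ with $y=\epsilon$. It applies to $\rho_{k+1}^+$ and $\rho_{k+1}^-$ with $y=\epsilon$, and to $\varrho_+$ and $\varrho_-$ with $y=1$.

On configurations of $\ell$ points, the data of the site have density

$$q_\ell^\theta=\sum_{i=0}^{k+1}\pi_ie^{-t_i}t_i^\ell(\rho_i^\theta)^{\otimes\ell}$$

with respect to $Q^{\otimes\ell}/\ell!$. Clearly $q_0^+=q_0^-$. For $\ell\ge1$ we have $\sum_i\pi_it_i^\ell\le C\epsilon$, so

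$$\|q_\ell^+-q_\ell^-\|_Q\le C^\ell\sqrt\lambda\,(|D_\ell|+\epsilon^2),$$

where

$$D_\ell=\sum_{i=0}^k\eta_i\pi_ie^{-t_i}t_i^\ell=\pi_0e^{-\epsilon}\epsilon\Big(\epsilon^{\ell-1}-\sum_{i=1}^kc_it_i^{\ell-1}\Big).$$

By (3.9), $D_\ell=0$ for $\ell\le k$. For $\ell>k$ and $i\le k$ we have $t_i^{\ell-1}\le k^k\epsilon$, so $|D_\ell|\le C\epsilon^2$.

Since $\rho_{k+1}^\theta\ge3/4$, the tallest type alone gives $q_\ell^+\ge c\epsilon(3/4)^\ell$. The squared Hellinger distance for the site is thus at most

$$\sum_{\ell\ge1}\frac1{\ell!}\int\frac{(q_\ell^+-q_\ell^-)^2}{q_\ell^+}\,dQ^{\otimes\ell}\le\sum_{\ell\ge1}\frac{C^\ell}{\ell!}\lambda\epsilon^3\le C\lambda\epsilon^3 .$$

At most $h/w$ sites depend on $\theta_l$. By (3.8), their squared distances sum to at most $Cb$, which is below $1/4$ for small $b$. ∎

**Proof of Theorem 2.1.** The estimator (1.1) has mean $\mathcal Gm$. Its integrated variance is at most

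$$\frac1n\int\|G_h(\cdot,u)\|^2\frac{v^2(u)}{f(u)}\,du\le \frac{C}{nh^{2d+1}}.$$

Lemma 3.1 now gives the upper bound.

For the lower bound, fix a compactly supported $C^\infty$ function $\omega$ with $0\le\omega\le1$ and $\omega=1$ on $[0,1]$. Take

$$\mathcal S=[0,1/2],\qquad h=n^{-1/(2s+1)},\qquad a=bh^s,\qquad f_1=bh^{2s}\omega,\qquad Y=m(X).$$

Then $\mathcal V\le b$, and (3.6) holds. A pair falls in $[x_l,x_l+h]$ with probability at most $2nbh^{2s+1}=2b$, so the block is hidden for small $b$. The design density does not depend on the signs. Lemma 3.4 therefore also applies to estimators that use it. ∎

**Proof of Theorem 2.2.** Put $\bar m=\sum_{i\le N}m(X_i)1_{J_i}$, and write

$$\hat m^{(d)}=\frac Nn\sum_{i\le n}\{Y_i-m(X_i)\}\mathcal G1_{J_i}+\frac Nn\sum_{i\le n}m(X_i)\mathcal G1_{J_i}.$$

Given the design, the terms of the first sum are independent and centred. Given the unordered set of all $N$ design points, those with responses form a simple random sample without replacement. The second sum thus has conditional mean $\mathcal G\bar m$, and its variance is at most that for sampling with replacement. Each $J_i$ lies in one cell, so (3.1) gives

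$$E\|\hat m^{(d)}-\mathcal G\bar m\|^2\le\frac{C}{nh^{2d+1}}\,N^2E\big[v^2(X_1)|J_1|^2\big]. \tag{3.12}$$

By (3.4) and (A2), $N^2E[v^2(X_1)|J_1|^2]\le C(1+N^{-2\gamma/(\gamma+1)}\tau^{-2})$. On $[0,1]$ we have $E|J_1|\le1/N$, so this quantity is also at most $N\delta=1/\tau$.

It remains to compare $\bar m$ with $m$. For each cell,

$$\int_I|\bar m-m|\le\int_{U\cap I}|m|+\sum_{J_i\subset I}|J_i|\int_{J_i}|m'|. \tag{3.13}$$

The Cauchy–Schwarz inequality gives, for every measurable set $D$,

$$\Big(\int_D|m|\Big)^2\le F(D)\int_D\frac{v^2}f. \tag{3.14}$$

By (3.3), the squares of the first terms in (3.13) have expected sum at most $Vh\tau$.

For the second term, let $q$ be the Taylor polynomial of $m$ of degree $p$ at the left end of $I$, and put $L_I=\int_I(m^{(s)})^2$. On $I$,

$$|m-q|\le h^{s-1/2}L_I^{1/2},\qquad |m'-q'|\le h^{s-3/2}L_I^{1/2}.$$

Replace $m$ by $q$, apply Lemma 3.2, and then return to $m$. This gives

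$$\Big(\sum_{J_i\subset I}|J_i|\int_{J_i}|m'|\Big)^2\le C\sum_{J_i\subset I}\Big(\int_{J_i}|m|\Big)^2+Ch^{2s+1}L_I .$$

By (3.14) and the first bound in (3.3), the expected sum over $I$ is at most $C(N^{-1}+h^{2s+1})$. Since $N^{-1}\le h\tau$, (3.1) yields

$$E\|\mathcal G\bar m-\mathcal Gm\|^2\le Ch^{-2d}(\tau+h^{2s}).$$

Together with (3.12) and Lemma 3.1, this proves the theorem.

For Remark 2, note that $f\ge f_{\min}$ implies $|J_1|\le F(J_1)/f_{\min}$, and use (3.3) in (3.12). If $N=n$, the sampling variance vanishes, so (3.12) holds with the error variance $\sigma^2$ in place of $v^2$. For constant $\sigma^2$ we have $\sigma^2|J_i|^2\le F(J_i)\int_{J_i}v^2/f$. Then (3.3) gives $N^2\sigma^2E|J_1|^2\le2V$. ∎

**Proof of Theorem 2.3.** Since $1/(Nh_*^{2s})\le h_*\le1$, the stated orders of $h$ and $\delta$ are compatible with the integer constraints. They give $\tau\asymp h_*^{2s}$.

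If $H=N^{-\gamma/(\gamma+1)}$, then (2.2) gives

$$\frac{\Gamma}{nh}\le \frac C{nh_*}+\frac{CH^2}{nh_*^{4s+1}}\le Ch_*^{2s}.$$

Otherwise $\mathcal X=[0,1]$ and $h_*=n^{-1/(4s+1)}$, and $\Gamma=1/\tau$ gives the same bound. The upper bound follows from Theorem 2.2.

For the lower bound, fix a small $b$. If $\epsilon\le\epsilon_0(b)$, Lemmas 3.4 and 3.5 give $R_{n,N}\ge cb^2h_*^{2(s-d)}$. If $\epsilon>\epsilon_0(b)$, then $h_*\asymp n^{-1/(2s+1)}$ and Theorem 2.1 applies. Both constructions have $|Y|\le1$. ∎

**Proof of Theorem 2.4.** We combine infinitely many blocks, following the method of Antos, Györfi and Kohler (2000). Since $\gamma<2s$, we have $\epsilon\to0$ as $n\to\infty$.

Fix a small $b$ and put $b_j=2^{-j}b$ for $j\ge1$. Choose $n_j\uparrow\infty$ so that Lemma 3.5 applies to $(b_j,n_j)$ and $\beta_{n_j}\le b_j^2/j$. On the line, require also that the block length be at least one. Place the blocks next to one another. On the interval their total length is $b\le1/2$.

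Let $\mu$ be the sum of their independent random measures. Summing the bounds for the blocks shows that (3.6) holds. On the interval, the series for $m$ converges in the Sobolev norm of order $s$; on the line it is locally finite. So $m$ has the regularity required in (A1).

The $j$-th block remains hidden at sample size $n_j$, because the other blocks are independent of it. Lemma 3.4 gives $\Delta_j\in[0,1]$ with $E\Delta_j\ge1/8$ such that the ratio in the theorem at $n=n_j$ is at least $cj\Delta_j$. By Fatou's lemma, $E\limsup_j\Delta_j\ge1/8$. The event $P\notin\mathcal P$ has probability at most $1/16$. Hence some realization $P\in\mathcal P$ has $\limsup_j\Delta_j>0$.

On the line all sums are locally finite, $\psi\in C^s$, and $f_0+f_1>0$ everywhere. The second moments in Step 3 are continuous in $x$. This gives the last assertion. ∎

**Proof of Theorem 2.5.** In this proof put $H=n^{-\gamma/(\gamma+1)}$ on both domains. Define

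$$\zeta=\frac{\frac{2s}{2s+1}-\frac\gamma{\gamma+1}}{(r+2)(2s+1)+2s}>0,\qquad h=n^{-\frac1{2s+1}+\zeta},\qquad\epsilon=\frac{h^{2s}}H,\qquad\pi=\frac1{nh^{2s+1}} .$$

Then $\pi\to0$, $\epsilon=\pi^{r+2}$, and $h\to0$. Take $\mathcal S=[0,1/2]$, $a=bh^s$, $\phi=bh^{2s}$, $\nu=4n$ and $w=1/(\nu bH)$. Thus $\nu\phi w=\epsilon$ and $h/w=4b/(\pi\epsilon)\to\infty$.

Cut $\mathcal S$ into intervals $D$ of length $rw$, leaving at one end a shorter piece that misses $Z$. Let $\psi_D$ be the translate of $\psi(\cdot/w)$ supported on $D$. With independent Bernoulli variables $\xi_D$ of mean $\pi$, and $\omega$ as in the proof of Theorem 2.1, put

$$f_1=\phi\,\omega+bH\sum_D\xi_D\psi_D .$$

For $x\in Z$, let the response be normal with mean $m(x)$ and variance $bf_1(x)$. Elsewhere let it be zero for the moment. Then $\mathcal V\le a^2/\phi+b=2b$ and $v_1^2\le1$ for small $b$. The other bounds in (3.6) follow as in Step 4 above.

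Reveal the responses of all Poisson points, so that the design intensity is $\nu f_1$. Let $\theta_l$ vary in $[-1,1]$, and consider an interval $D$ that meets $g_l$. Reveal $\xi_D$ unless $D$ contains exactly one point. A point at $x\in Z$ with known variance has Fisher information at most $a^2/(bf_1(x))=\phi/f_1(x)$ about $\theta_l$. We split the information in $D$ into three parts.

The configurations in which $\xi_D=1$ is revealed contribute at most $\pi\nu\phi|D|=r\pi\epsilon$.

When $\xi_D=0$, the number $R$ of points is Poisson with mean $r\epsilon$. The configurations in which $\xi_D=0$ is revealed therefore contribute at most $E[R\,1\{R\ge2\}]\le(r\epsilon)^2$.

A single point with $x\in Z$ has subprobability density $A_0+A_1$, where

$$A_0=(1-\pi)e^{-r\epsilon}\nu\phi\,\varphi_{b\phi}(y-m),\qquad A_1=\pi e^{-r\epsilon-1}\nu\phi_1\,\varphi_{b\phi_1}(y-m).$$

Here $\phi_1=\phi(1+\psi_D/\epsilon)$, and $\varphi_u$ is the centred normal density with variance $u$. We have $A_0/A_1\le(e/\pi)(\phi/\phi_1)^{1/2}$. Since $\min(1,z)\le z^{2/r}$,

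$$\frac{A_0}{A_0+A_1}\le e\Big(\frac{\epsilon}{\pi^2\psi_D}\Big)^{1/r}=e\pi\psi_D^{-1/r}.$$

With dots denoting derivatives in $\theta_l$, we have $\int\dot A_0^2/A_0\,dy\le\nu\phi$ and $\int\dot A_1^2/A_1\,dy\le\pi\nu\phi$. By (3.7), single points contribute at most

$$\iint\frac{(\dot A_0+\dot A_1)^2}{A_0+A_1}\le2\nu\phi\int_D\big(e\pi\psi_D^{-1/r}+\pi\big)\le C\pi\epsilon .$$

Summing over $D$, the total information $\mathcal I(\theta_l)$ is at most $C(h/w)\pi\epsilon\le Cb$. By the Cauchy–Schwarz inequality, the squared Hellinger distance between $\theta_l=\pm1$ is at most $\frac12\int_{-1}^1\mathcal I\le Cb$. The block is therefore hidden for small $b$, and Lemma 3.4 gives the lower bound $cb^2h^{2(s-d)}$.

Finally, replace the zero responses outside $Z$ by centred normal responses with variance $\min\{1,bf_0(x)^2\}$. This noise can be simulated, so the lower bound is unchanged. It adds at most $b(1+|\mu|)$ to $\int v^2/f$, so the resulting laws belong to $\mathcal P_G$ for small $b$. For $\gamma\ge2s$, attainability follows from Theorem 2.3. ∎

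## 4. Conclusion

Under the two integral conditions that govern the MISE of Horng's estimator, that estimator is rate optimal when $f$ is known. Without $f$ or additional design points, no estimator keeps this rate on $\mathcal P$ unless $f$ has Hölder smoothness at least $2p+2$. Theorem 2.3 gives the exact order of the loss for every smoothness and every number of additional design points, and capped spacings attain it.

Two questions remain open here. For normal errors we have found the threshold, but not the exact exponent below it. Also, our choices of $h$ and $\delta$ use $p$ and $\gamma$, and we have not studied choosing them from the data.
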